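# Control refinement for discrete-time descriptor systems: a direct proof by lifting trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for a large descriptor model is often easier to design on a smaller, abstract model. Chen, Haesaert, Abate and Weiland (2017) showed that, in discrete time, every well-posed abstract controller can be refined to a well-posed concrete one that adds no output trajectories. They assume a simulation relation from the abstract to the concrete system, an abstract initial state related to each concrete one, and a rank condition on both systems. This note proves their theorem by a single induction on time, without auxiliary systems and without the rank condition. As in the original, the refined controller is built from the abstract closed loop and an interface.

## 1. Introduction

Models of physical plants frequently combine difference equations with algebraic constraints (Dai, 1989). When such a descriptor system is large, one would like to design a controller on a reduced model and carry its guarantees over to the plant. For ordinary state space systems this is done with simulation relations and interfaces (Tabuada, 2009; Girard and Pappas, 2009).

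Chen et al. (2017, Theorem 12) extended this method to descriptor systems $Ex(t+1)=Ax(t)+Bu(t)$, assuming that $[E\ \ {-B}]$ has full row rank in both models. Their proof converts each model into a non-singular *driving variable* system, shows that the conversions are bisimilar to the originals, and transports the simulation relation to them. It then composes three refinements, each established by its own theorem. The companion work of Chen (2017) also passes through standard state space form. These are the only proofs known to us.

The conversion serves to make the next state a function of an input, so that an interface need only choose that input. It can be avoided. A simulation relation already supplies an input *together with* a next state, and a behavioural controller may constrain both. We therefore lift abstract closed-loop trajectories directly to the plant and take the lifts as the controller. This replaces the whole chain above by one induction, and the rank condition is never used.

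The ingredients are classical. Lifting a path along a simulation goes back to Milner (1971); see Baier and Katoen (2008, Chapter 7). It underlies the behaviour inclusion quoted by Chen et al. (2017, Proposition 6) and their treatment of non-singular systems. Similar inductions refine controllers under alternating simulation relations (Tabuada, 2009; Calbert et al., 2024). Using the desired behaviour as the controller is a basic device of control by interconnection (Willems, 1997; van der Schaft and Julius, 2002). Our contribution is only the observation that these two ideas, applied to the descriptor equations as they stand, prove the whole theorem. No result from these works is needed in the proof.

Section 2 sets out the definitions and the problem. Section 3 proves the theorem, writes the controller as equations and works through an example. Section 4 concludes.

## 2. The behavioural framework

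The definitions in this section are those of Chen et al. (2017).

### 2.1 Discrete-time descriptor systems

A *dynamical system* on $\mathbb N=\{0,1,2,\dots\}$ is a triple $(\mathbb N,\mathbb W,\mathfrak B)$. Its *behaviour* $\mathfrak B$ is a set of trajectories $w:\mathbb N\to\mathbb W$.

**Definition 1.** Let $\mathbb U=\mathbb R^p$, $\mathbb X=\mathbb R^n$ and $\mathbb Y=\mathbb R^k$. The *descriptor system* (DS) $\Sigma$ with matrices $(E,A,B,C)$ and non-empty initial set $\mathbb X_0\subseteq\mathbb X$ has signal space $\mathbb W=\mathbb U\times\mathbb X\times\mathbb Y$. Its behaviour $\mathfrak B_\Sigma$ consists of all $(u,x,y)$ such that $x(0)\in\mathbb X_0$ and

$$
Ex(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)\qquad(t\in\mathbb N). \tag{1}
$$

A trajectory with $x(0)=x_0$ is a *continuation* of $x_0$. We make no rank or regularity assumption on the matrices.

### 2.2 Control of descriptor systems

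A *controller* for $\Sigma$ is a dynamical system $\Sigma_c=(\mathbb N,\mathbb W,\mathfrak B_{\Sigma_c})$. The controlled behaviour is

$$
\mathfrak B_{\Sigma\times\Sigma_c}=\mathfrak B_\Sigma\cap\mathfrak B_{\Sigma_c}.
$$

A controller with internal variables is identified with the set of trajectories that it permits on $\mathbb W$.

**Definition 2.** The controller $\Sigma_c$ is *well-posed*, written $\Sigma_c\in\mathfrak C(\Sigma)$, if $\mathfrak B_{\Sigma\times\Sigma_c}$ is non-empty and contains exactly one continuation of each $x_0\in\mathbb X_0$.

Since $\mathbb X_0\ne\emptyset$, the second requirement implies the first. We write $\Pi_{\mathbb Y}(\mathfrak B)$ for the set of output components $y$ of the trajectories in $\mathfrak B$.

### 2.3 Exact control refinement and problem statement

Alongside the *concrete* DS $\Sigma$, consider an *abstract* DS $\Sigma_a$ with matrices $(E_a,A_a,B_a,C_a)$, input space $\mathbb U_a$, state space $\mathbb X_a$, initial set $\mathbb X_{a0}$ and the same output space $\mathbb Y$.

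**Problem 1.** Given $\Sigma_{c_a}\in\mathfrak C(\Sigma_a)$, find an *exact control refinement*, that is, a controller $\Sigma_c\in\mathfrak C(\Sigma)$ with

$$
\Pi_{\mathbb Y}(\mathfrak B_{\Sigma\times\Sigma_c})\subseteq\Pi_{\mathbb Y}(\mathfrak B_{\Sigma_a\times\Sigma_{c_a}}). \tag{2}
$$

## 3. Exact control refinement

### 3.1 Simulation relations between DS

**Definition 3.** A set $\mathcal R\subseteq\mathbb X_a\times\mathbb X$ is a *simulation relation from $\Sigma_a$ to $\Sigma$* if the following hold for every $(x_a,x)\in\mathcal R$.

- **(S1)** Whenever $E_ax_a^+=A_ax_a+B_au_a$, there is a pair $(u,x^+)$ with $Ex^+=Ax+Bu$ and $(x_a^+,x^+)\in\mathcal R$.
- **(S2)** $C_ax_a=Cx$.

In each instance of (S1), choose one such pair and denote it by

$$
(u,x^+)=\mathcal F(x_a,x,u_a,x_a^+).
$$

Set $\mathcal F=0$ at all other arguments. We call $\mathcal F$ an *interface*. Unlike the usual interface, it returns the next state as well as the input.

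### 3.2 Main result: exact control refinement for DS

The following is Theorem 12 of Chen et al. (2017) with their rank condition (Assumption 1) removed.

**Theorem 4.** *Let $\mathcal R$ be a simulation relation from the DS $\Sigma_a$ to the DS $\Sigma$. Suppose that for each $x_0\in\mathbb X_0$ there is a state $\mathcal F_0(x_0)\in\mathbb X_{a0}$ with $(\mathcal F_0(x_0),x_0)\in\mathcal R$. Then for every $\Sigma_{c_a}\in\mathfrak C(\Sigma_a)$ there is a controller $\Sigma_c\in\mathfrak C(\Sigma)$ satisfying (2).*

**Proof.** For $x_0\in\mathbb X_0$, let $(u_a,x_a,y_a)$ be the continuation of $\mathcal F_0(x_0)$ in $\mathfrak B_{\Sigma_a\times\Sigma_{c_a}}$. Define $w_{x_0}=(u,x,y)$ by $x(0)=x_0$, $y=Cx$ and

$$
\big(u(t),x(t+1)\big)=\mathcal F\big(x_a(t),x(t),u_a(t),x_a(t+1)\big). \tag{3}
$$

The pair $(x_a(t),x(t))$ lies in $\mathcal R$ at $t=0$. If it does at time $t$, then by the choice of $\mathcal F$ we have $Ex(t+1)=Ax(t)+Bu(t)$, and the pair lies in $\mathcal R$ at time $t+1$. By induction $w_{x_0}\in\mathfrak B_\Sigma$, and (S2) gives $y=y_a$.

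Put $\mathfrak B_{\Sigma_c}=\{w_{x_0}\mid x_0\in\mathbb X_0\}$. This is a subset of $\mathfrak B_\Sigma$, so it equals $\mathfrak B_{\Sigma\times\Sigma_c}$. It contains exactly one continuation of each $x_0$, so $\Sigma_c$ is well-posed. Each of its outputs is some $y_a$, which is (2). ∎

The proof uses neither linearity nor the form of (1). It applies equally to an arbitrary set of transitions $(x,u,x^+)$ and an arbitrary output map.

### 3.3 Equations for the refined controller

The theorem is now proved. This subsection shows that the controller can be implemented in the same form as the original one.

By (3), the controller runs a copy of the abstract closed loop from $\mathcal F_0(x(0))$ and passes each abstract step through the interface. The value $x_a(t+1)$ belongs to this internal copy, so no future plant signal is needed. Moreover, the controller need only fix the part of $x(t+1)$ that the plant leaves free. Write $\mathcal F=(\mathcal F_u,\mathcal F_x)$.

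**Proposition 5.** *In the setting of Theorem 4, let $K$ be a matrix with $\ker K\cap\ker E=\{0\}$. The controlled behaviour is unchanged if $\Sigma_c$ is replaced by the controller that imposes only $x(0)\in\mathbb X_0$ and*

$$
u(t)=\mathcal F_u(\xi(t)),\qquad Kx(t+1)=K\mathcal F_x(\xi(t)). \tag{4}
$$

*Here $\xi(t)=(x_a(t),x(t),u_a(t),x_a(t+1))$, and $(u_a,x_a,y_a)$ is the continuation of $\mathcal F_0(x(0))$ in $\mathfrak B_{\Sigma_a\times\Sigma_{c_a}}$.*

**Proof.** Each $w_{x_0}$ satisfies (1) and (4). Conversely, let $w$ be a continuation of $x_0\in\mathbb X_0$ satisfying (1) and (4). Suppose that $w$ and $w_{x_0}$ have the same state at time $t$, as they do at $t=0$. By (4) they have the same input at time $t$. The difference of their next states lies in $\ker K$ by (4) and in $\ker E$ by (1), so it is zero. By induction $w=w_{x_0}$. ∎

The controller (4) shares only $(u,x)$ with the plant. One can take $K$ with $n-\operatorname{rank}E$ rows, so for non-singular $E$ the controller just sets the input. The controller of Chen et al. (2017) has the form (4), with $K=B_d^T$ in their notation.

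If $\mathcal R$ is a subspace, say $\mathcal R=\{(x_a,x)\mid Px=Qx_a\}$, the interface can be written down. Condition (S1) then says that the linear system

$$
\begin{bmatrix}-B&E\\0&P\end{bmatrix}\begin{bmatrix}u\\x^+\end{bmatrix}=\begin{bmatrix}Ax\\Qx_a^+\end{bmatrix} \tag{5}
$$

is solvable. Applying the Moore–Penrose inverse of the matrix on the left gives a solution, and hence a linear formula for $\mathcal F$.

**Example 1.** We revisit the example of Chen et al. (2017). The concrete DS, with $\mathbb X_0=[-1,1]^3$, is

$$
x_1^+=-x_1+u,\qquad x_3^+=x_2+u,\qquad 0=x_3+u,\qquad y=0.2x_2+0.5x_3 .
$$

The abstract DS, with $\mathbb X_{a0}=\mathbb R^2$, is

$$
0=x_{a1}+u_a,\qquad x_{a1}^+=x_{a2},\qquad y_a=0.7x_{a1}+0.2x_{a2}.
$$

Let $\mathcal R$ be given by $x_a=(x_3,\,x_2-x_3)$. This implies (S2) and determines $\mathcal F_0$. For related states and any abstract step, (5) has the solution

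$$
u=-x_3,\qquad x^+=(-x_1-x_3,\ \ x_{a1}^++x_{a2}^+,\ \ x_2-x_3),
$$

so (S1) holds. With $K=[0\ \ 1\ \ 0]$, every well-posed abstract controller is refined by

$$
u(t)=-x_3(t),\qquad x_2(t+1)=x_{a1}(t+1)+x_{a2}(t+1).
$$

For the abstract controller $x_{a1}^++x_{a2}^+=0.5(x_{a1}+x_{a2})+u_a$, the concrete closed loop is

$$
x(t+1)=\begin{bmatrix}-1&0&-1\\0&0.5&-1\\0&1&-1\end{bmatrix}x(t).
$$

This agrees with the matrix in Chen et al. (2017), apart from a sign misprint in the first row there that does not affect the output.

**Example 2.** Add to this plant a fourth state with the equation $0=x_4$, and add the condition $x_4=0$ to $\mathbb X_0$ and to $\mathcal R$. Now $[E\ \ {-B}]$ has a zero row, so the original theorem does not apply. Theorem 4 does apply, with the interface above extended by $x_4^+=0$.

## 4. Conclusion

Given a simulation relation from the abstract to the concrete DS that relates every concrete initial state to an abstract one, exact control refinement follows from one induction. Once the interface selects the next state together with the input, the driving variable systems, the intermediate refinements and the rank condition are all unnecessary. Dropping the rank condition also admits plants with algebraic constraints on the state alone.
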